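# Robust Weighted Independent Sets on Tree-like Graphs: Under ETH, Beating Ratio 2 Takes Time Doubly Exponential in Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The min–max regret variant of the maximum weighted independent set (MWIS) problem asks for a solution that stays close to optimal while vertex weights vary within intervals. Klobučar and Manger showed that on trees this variant is NP-hard, and that the average scenario gives approximation ratio 2 in linear time. The same algorithm takes time $2^{O(k)}n$ on an $n$-vertex graph supplied with a tree decomposition of width $k$. This paper determines the price of a better ratio. First, it is proved that every fixed ratio below 2 is NP-hard to achieve already for $k\le\log n$, where ratio 2 takes polynomial time. Next, assuming the Exponential Time Hypothesis (ETH), it is proved that no such ratio can be achieved in time $2^{2^{\gamma k}}n^{O(1)}$, for an absolute constant $\gamma>0$. Both bounds hold for maximum degree 3 and integer weights at most $n$. Finally, ratio $1+\varepsilon$ is obtained with $(2/\varepsilon)^{2^{O(k)}}n^2$ arithmetic operations, so the doubly exponential bound is tight up to the constant in the top exponent.

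**Keywords:** independent set; min–max regret; interval uncertainty; treewidth; hardness of approximation; Exponential Time Hypothesis

## 1. Introduction

An *independent set* in an undirected graph is a set of pairwise non-adjacent vertices. Given non-negative vertex weights, the conventional MWIS problem asks for an independent set of the largest total weight.

Under *interval uncertainty*, each weight is only known to lie in an interval, and each choice of weights is called a *scenario*. The *regret* of an independent set is the amount by which it falls short of the optimum for the scenario that occurs. The *min–max regret variant* asks for a set whose largest regret is minimal [1].

Klobučar and Manger [2] studied this variant on trees. They proved NP-hardness and examined the algorithm of Kasperski and Zieliński [3,4], which solves the conventional problem for the interval midpoints. On trees it runs in linear time, and its worst-case ratio is exactly 2. They also extended it by local search. The extension was more accurate in experiments, but much slower, and no better ratio was proved for it.

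This paper asks how much time a better ratio must cost. The reason for considering trees in [2] is that dynamic programming solves the conventional problem on them. That reason applies to every graph with a tree decomposition of small width $k$, trees being the case $k=1$. It gives ratio 2 in time $2^{O(k)}n$.

We prove that, under ETH, **every fixed ratio below 2 requires a doubly exponential dependence on $k$**. We also show that such a dependence suffices for every fixed ratio above 1. Thus ratios 1.99 and 1.01 have the same kind of cost, while ratio 2 is exponentially cheaper. The lower bound concerns growing $k$. On trees themselves, our upper bound gives ratio $1+\varepsilon$ in nearly linear time.

Our work is related to two lines of research. The first is inapproximability of interval min–max regret problems whose conventional variants are easy. Kasperski and Zieliński [5] recently proved hardness of ratios below $4/3$ for assignment, assuming the Unique Games Conjecture, and of ratio $1.0025$ for spanning trees. For our problem the bound reaches the optimal value 2. The second line consists of doubly exponential lower bounds in treewidth, for instance for choosability [6], $\exists\forall$-satisfiability [7] and metric dimension [8]. Those bounds concern exact solutions. We need a construction that still works after almost all of the encoded information has been altered.

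Several ingredients are borrowed. Gupta, Guruswami and Singhal [9] decode a recursive code in small space by retaining only a linear function of each decoded block. Their decoder is randomized and assumes a nearby codeword. Our verifier must handle all words, and one of its two guarantees must hold for every random seed. We also use the symmetric-matrix encoding of [10], the counters of Misra and Gries [11] with error accounting in the spirit of [12], and an algebraic form of satisfiability from [13,14]. The upper bound uses standard trimming of dynamic programs [15].

The paper is organized as follows. Section 2 gives definitions and relates regret to Hamming distance. Section 3 describes a procedure that merges weighted lists in small memory. Section 4 uses it to verify satisfiability on a tree. Section 5 proves the lower bounds, and Section 6 gives the matching algorithm. Section 7 concludes.

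## 2. Min–Max Regret Variant

Let $G$ be a graph with $n$ vertices. Each vertex $v$ has an interval $[l_v,u_v]$ with non-negative integer endpoints. We write $l(X)$ and $u(X)$ for sums over a vertex set $X$. As in [2], $F(X,s)$ is the weight of $X$ under scenario $s$, and $F^*(s)$ is the conventional optimum. Logarithms have base 2.

**Definition 1.** *The maximal regret of an independent set $X$ is $R(X)=\max_s\,(F^*(s)-F(X,s))$. Its minimum over all independent sets is denoted by $opt$. An algorithm has ratio $\rho$ if it always returns an independent set $X$ with $R(X)\le\rho\cdot opt$.*

Exchanging the maximum over scenarios with the maximum that defines $F^*$ gives

$$R(X)=\max_{Y\text{ independent}} r(X,Y),\qquad r(X,Y)=u(Y\setminus X)-l(X\setminus Y).\tag{1}$$

A *tree decomposition* of $G$ is a tree whose nodes carry vertex sets called *bags*. Every edge must lie within a bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. We assume that a decomposition of width $k\ge1$ with $O(n)$ nodes is part of the input.

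The conventional problem is then solvable in time $2^{O(k)}n$ [16]. So is the computation of $R(X)$, since (1) is a conventional problem with weights $l_v$ on $X$ and $u_v$ elsewhere. Together with [4] (Theorem 8), whose proof applies to all graphs, this gives the following known fact.

**Proposition 1.** *An independent set $\bar X$ that is optimal for the weights $(l_v+u_v)/2$ satisfies $R(\bar X)\le2\,opt$. It can be found in time $2^{O(k)}n$.*

It will be convenient to describe our instances by constraints. A *system of width $\kappa$* consists of Boolean variables, constraints given by truth tables, and a tree of bags with at most $\kappa$ variables each. The variables of each constraint lie in one bag, and the bags containing any given variable form a non-empty subtree.

Some $T$ variables are *marked*. Let $\mathcal F\subseteq\{0,1\}^T$ consist of the restrictions of satisfying assignments to the marked variables. The *radius* of a satisfiable system is

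$$\min_{x\in\mathcal F}\ \max_{y\in\mathcal F}\ \operatorname{dist}(x,y),$$

where dist is the Hamming distance.

**Proposition 2.** *A satisfiable system of width $\kappa$ can be transformed in polynomial time into a min–max regret MWIS instance whose value $opt$ equals the radius. The graph has maximum degree at most 3 and comes with a tree decomposition of width $O(\kappa)$. Each interval is $[T+1,T+1]$ or $[T,T+2]$.*

**Proof.** We first simplify the system without changing $\mathcal F$. Write one clause for each forbidden row of each truth table. Split long clauses into clauses of at most three literals in the usual way. The fresh variables for a clause are placed, with its original variables, in a new leaf bag. By duplicating bags, make the tree rooted and binary, and give each clause its own bag.

A depth-first walk visits each node at most three times. For each variable $z$, create one copy for every visit to a bag containing $z$. If there are several copies, connect them in a cycle of implications, in the order of the walk. This forces them to be equal. Consecutive copies belong to equal or adjacent nodes, because the bags containing $z$ form a subtree.

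Rewrite each clause using copies from its own bag, and mark one copy of each marked variable. Let each bag hold the copies created at its node and at its parent. The width remains $O(\kappa)$.

Now construct the graph:

- For each variable $z$, take an edge with endpoints $z$ and $\neg z$.
- For each implication $z\to z'$, join $z$ to $\neg z'$.
- For each clause, take a clique with one vertex per literal, and join each such vertex to the opposite literal.

A variable has at most one incoming implication, one outgoing implication and one occurrence in a clause. Hence the degrees are at most 3. To obtain a tree decomposition, replace each variable by its two literals and add each clause clique to its bag. The positive literals of marked variables are called marked and receive the interval $[T,T+2]$. All other vertices have weight $T+1$.

The variable edges and clause cliques partition the vertex set. Call an independent set *full* if it meets every part. Each full set describes a satisfying assignment, and each satisfying assignment arises in this way. Moreover,

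$$r(X,Y)=(T+1)(|Y|-|X|)+|\{\text{marked vertices in }X\triangle Y\}|.$$

If $X$ is not full, then $R(X)>T$. If $X$ is full, every non-full $Y$ gives $r(X,Y)<0$. Therefore $R(X)$ is the largest distance from the word described by $X$ to a word of $\mathcal F$, and this is at most $T$. □

## 3. Merging Procedure

Sections 3–5 deal with a 3-CNF formula $\varphi$ with $N$ variables. By adding unused variables, we may assume that $N$ is sufficiently large. Put

$$L=\lceil(\log N)^{1/6}\rceil,\qquad t=2L,\qquad m=2t-1,$$

$$e=\lceil\log N/\log L\rceil,\qquad D=3e+3,\qquad d=2D,$$

$$b=\lceil2\log\log N\rceil,\qquad q=2^b,\qquad \ell=L(b+1),\qquad c=Lm\ell.$$

The construction will use a tree of height $d$ and arity $q$, with a list of at most $\ell$ entries at each node. Its total error will be of order $1/L$. Let $\mathbb F$ be a field of prime order $p\in[q^4,2q^4]$. We have $bd=O(\log N)$ and $q\ge(\log N)^2$. For large $N$ it follows that $L\ge4$ and

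$$(4Lc+\ell)Ld\le q,\qquad 8\ell^2d^2tL\le q^2.\tag{2}$$

Indeed, the two left-hand sides are $O((\log N)^{11/6})$ and $O((\log N)^{8/3})$.

Let $A$ be a commutative $\mathbb F$-algebra with identity. We will use a polynomial ring, and $\mathbb F^6$ with coordinatewise operations. A *message* is a vector in $A^m$. A *matrix* is a symmetric $m\times m$ matrix over $A$, unless stated otherwise.

For $j=1,\dots,q$, let $\nu_j=(1,j,\dots,j^{m-1})^{\mathsf T}\in\mathbb F^m$. A *share* is a pair $(j,a)$ of an index $j$ and a message $a$. A matrix $S$ *covers* this share if $S\nu_j=a$. Two shares $(i,a)$ and $(j,a')$ are *compatible* if either $i=j$ and $a=a'$, or $i\ne j$ and $\nu_j^{\mathsf T}a=\nu_i^{\mathsf T}a'$.

**Proposition 3.** *Distinct matrices $S,S'$ satisfy $S\nu_j=S'\nu_j$ for at most $m-1$ indices $j$. A family of shares with at least $m$ distinct indices is covered by a single matrix if and only if its members are pairwise compatible. That matrix is unique, and its entries are $\mathbb F$-linear combinations of components of the shares.*

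**Proof.** Any $m$ of the vectors $\nu_j$ form a basis of $\mathbb F^m$. This proves the first claim and uniqueness. Shares covered by one matrix are compatible by symmetry.

Conversely, choose $m$ shares $(i,a_i)$ with distinct indices from a compatible family. The equations $S\nu_i=a_i$ determine a square array $S$ whose entries have the stated form. Compatibility gives $\nu_j^{\mathsf T}S\nu_i=\nu_i^{\mathsf T}S\nu_j$ on the chosen basis, so $S$ is symmetric. For any share $(j,a)$ of the family and any chosen $i$,

$$\nu_i^{\mathsf T}a=\nu_j^{\mathsf T}a_i=\nu_j^{\mathsf T}S\nu_i=\nu_i^{\mathsf T}S\nu_j.$$

Hence $a=S\nu_j$. □

A matrix has $m(m+1)/2=mt$ entries on or above the diagonal. Fix a way of listing them as $S[i,h]$, with $1\le i\le m$ and $0\le h<t$. For $\zeta\in A$, define the message $\Phi_\zeta(S)$ by

$$\Phi_\zeta(S)_i=\sum_{h=0}^{t-1}S[i,h]\,\zeta^h.$$

**Definition 2.** *A summary $w$ is a list of at most $\ell$ entries, each consisting of a message and a weight. The weights are non-negative multiples of $1/q$, and their sum $|w|$ is at most 1. Messages may repeat. The total weight of the entries with message $a$ is denoted by $w(a)$.*

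The procedure in Figure 1 reads $q$ summaries one after another and produces a single summary. It has *lanes* $i=0,\dots,b$, one for each binary digit of a weight. Each lane has a buffer of shares and a table of matrices with counts. All buffers and tables start empty.

```
Merge(w_1, ..., w_q; ζ) {
  for j = 1, ..., q, for each entry (a, weight) of w_j in order,
  for each i such that 2^(-i) occurs in the binary expansion of weight {
    append the share (j, a) to buffer i;
    if (buffer i holds Lc shares) {
      if (no c of them are pairwise compatible)
        empty buffer i;                              // type 1 discard
      else {
        remove c pairwise compatible shares, choosing the
        lexicographically first set of positions;    // a bundle
        S = the matrix that covers this bundle;
        add 1 to the count of S in table i (append S if absent);
        if (table i holds L matrices)
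          subtract 1 from each count in table i and
          delete the matrices with count 0;          // type 2 discard
      }
    }
  }
  for each i and each (S, count) in table i, in order,
    output the entry (Φ_ζ(S), floor(count · c · 2^(-i)) / q);
}
```

**Figure 1.** Pseudo-code of the merging procedure.

A lane receives at most $\ell$ shares with any given index. Thus any $c$ of its shares have at least $m$ distinct indices, and Proposition 3 applies to every bundle.

The next proposition charges almost all of the error to the weight that is discarded. This matters because we will merge on $d$ successive levels, and $d$ is much larger than $L$.

**Proposition 4.** *The output $w$ of Merge is a summary. For every matrix $S$,*

$$\frac1q\sum_{j=1}^q\Big(w_j(S\nu_j)-\frac2L|w_j|\Big)\le w(\Phi_\zeta(S))-\frac2L|w|+\frac1{Ld}.\tag{3}$$

*For $A=\mathbb F^6$, a summary and the memory of Merge each occupy $O(\log N)$ bits, and Merge runs in time polynomial in $N$.*

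**Proof.** Each final table has fewer than $L$ matrices, so there are at most $\ell$ output entries. Regard a share in lane $i$ as having weight $2^{-i}/q$. The output weights come from disjoint groups of shares and are rounded down. Hence $|w|\le\frac1q\sum_j|w_j|\le1$.

Fix $S$. Give a share the score $1-2/L$ if $S$ covers it, and $-2/L$ otherwise. Then $q$ times the left-hand side of (3) is the sum over lanes $i$ of $2^{-i}$ times the total score entering lane $i$. The shares of one lane fall into the following groups.

- A type 1 discard removes $Lc$ shares, of which $S$ covers fewer than $c$. Their total score is negative.
- A type 2 discard removes one bundle for each of $L$ distinct matrices. At most one of these matrices equals $S$. In each other bundle, $S$ covers at most $(m-1)\ell$ shares, by Proposition 3. So $S$ covers at most $c+L(m-1)\ell\le2c$ of the $Lc$ shares, and their total score is at most 0.
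- The shares left in the buffer have total score at most $Lc$.
- A matrix $S'$ left in the table with count $n'$ represents $n'c$ shares. If $S'\ne S$, then $S$ covers at most $(m-1)\ell$ of all these shares. In either case their total score is at most $n'c\,(\mathbf 1[S'=S]-2/L)+(m-1)\ell$.

Within a lane, the terms $(m-1)\ell$ from the last group sum to at most $c$. Since $Lc+c\le2Lc$ and $\sum_i2^{-i}<2$, we find that $q$ times the left-hand side of (3) is at most

$$4Lc+\sum_i\ \sum_{(S',n')\text{ in table }i}n'c\,2^{-i}\Big(\mathbf 1[S'=S]-\frac2L\Big).$$

Rounding the at most $\ell$ numbers $n'c\,2^{-i}$ down lowers this expression by at most $\ell$. Also, $S'=S$ implies $\Phi_\zeta(S')=\Phi_\zeta(S)$. The expression is therefore at most

$$4Lc+\ell+q\Big(w(\Phi_\zeta(S))-\frac2L|w|\Big),$$

and (3) follows from (2).

An element of $\mathbb F^6$, an index or a count takes $O(b)$ bits. A summary takes $O(\ell mb)$ bits, and the lanes take $O\big(b(Lcm+Lm^2)b\big)=O(L^5b^3)$ bits. Both quantities are $O(\log N)$. A buffer has at most $2^{Lc}=N^{o(1)}$ subsets, so they can all be examined. □

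## 4. Verification on a Tree

We first express satisfiability as one polynomial identity, following [13,14].

Let $H=\{0,\dots,L-1\}\subset\mathbb F$, and identify the variables of $\varphi$ with distinct points of $H^e$. Write a point of $\mathbb F^D$ as $z=(z^1,z^2,z^3,\beta_1,\beta_2,\beta_3)$, with $z^i\in\mathbb F^e$. A clause is a point of $H^D$ with $\beta_i\in\{0,1\}$. It requires that variable $z^i$ has value $\beta_i$ for some $i$. Let $C$ be the polynomial with individual degrees below $L$ that equals 1 at the clauses of $\varphi$ and 0 elsewhere on $H^D$.

Put $\chi(Z)=\prod_{a\in H}(Z-a)$, and apply $\chi$ to tuples coordinatewise. Let $W_h$ be the space of polynomials in $Z_1,\dots,Z_h$ with individual degrees below $t$. In particular, $W_0=\mathbb F$. For $f,g\in W_d$, define

$$Q_{f,g}(z)=g(z,\chi(z))-g(z,0)-C(z)\prod_{i=1}^3\big(f(z^i,0)-\beta_i\big),$$

where zeros pad each argument to length $d$. This polynomial has total degree at most $dtL$.

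**Proposition 5.** *The formula $\varphi$ is satisfiable if and only if $Q_{f,g}$ is the zero polynomial for some $f,g\in W_d$.*

**Proof.** *The "if" direction.* On $H^D$ the first two terms cancel. Thus each clause satisfies $f(z^i,0)=\beta_i$ for some $i$. Assign 1 to the variables at which $f$ equals 1, and 0 to the others. This satisfies $\varphi$.

*The "only if" direction.* Let $f$ interpolate a satisfying assignment, using the first $e$ variables and individual degrees below $L$. The polynomial $\psi(z)=C(z)\prod_i(f(z^i,0)-\beta_i)$ vanishes on $H^D$ and has individual degrees below $t$.

Divide it successively by $\chi(z_1),\dots,\chi(z_D)$. The divisions raise no individual degree. The remainder has individual degrees below $L$ and vanishes on $H^D$, so it is zero. Hence $\psi=\sum_i\chi(z_i)g_i(z)$, and we can take $g(z,z')=\sum_i z'_i\,g_i(z)$. □

Polynomials are too large to be stored in a bag, so we keep only six of their values. A *seed* is a pair $(z,\xi)\in\mathbb F^D\times\mathbb F^d$. It occupies $O(db)=O(\log N)$ bits. Evaluation at the points

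$$(z,\chi(z)),\quad(z,0),\quad(z^1,0),\quad(z^2,0),\quad(z^3,0),\quad\xi$$

defines an algebra homomorphism $\operatorname{ev}:\mathbb F[Z_1,\dots,Z_d]\to\mathbb F^6$. We apply it entrywise to messages and matrices, and to the messages within a summary.

Write $a_{i,h}$ for coordinate $h$ of component $i$ of a message $a\in(\mathbb F^6)^m$. We say that $a$ *passes* if

$$a_{2,1}-a_{2,2}=C(z)\prod_{i=1}^3(a_{1,2+i}-\beta_i).$$

For $P\in W_d^m$, the message $\operatorname{ev}(P)$ passes exactly when $Q_{P_1,P_2}(z)=0$.

Now take the complete ordered $q$-ary tree of height $d$. It has $M=q^d=N^{O(1)}$ leaves. A *word* $y$ assigns a symbol $y_v\in\mathbb F^m$ to each leaf $v$.

**Definition 3.** *A refutation of a word $y$ consists of a seed, a set of internal nodes called excused, and a summary $w_v$ over $\mathbb F^6$ at every node, such that:*

1. *At each leaf $v$, the summary has the single entry $(\operatorname{ev}(y_v),1)$.*
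2. *At each non-excused node of height $h\ge1$, the summary is the output of Merge on the summaries of its children, with $\zeta=\operatorname{ev}(Z_h)$.*
3. *At most $M/L$ leaves have an excused ancestor.*
4. *No message in the summary of the root passes.*

**Theorem 1.** *If $\varphi$ is satisfiable, there is a word $x$ such that every word with a refutation agrees with $x$ on at most $4M/L$ leaves. If $\varphi$ is unsatisfiable, every word has a refutation.*

**Proof.** *The satisfiable case.* Take $f,g$ from Proposition 5 and label the root by $(f,g,0,\dots,0)\in W_d^m$. Suppose that a node $v$ of height $h\ge1$ has label $P_v\in W_h^m$. Expanding its components in $Z_h$ gives $mt$ coefficients in $W_{h-1}$. These form a matrix $S_v$ with $\Phi_{Z_h}(S_v)=P_v$. Label the $j$-th child of $v$ by $S_v\nu_j\in W_{h-1}^m$. The labels of the leaves form the word $x$, which does not depend on any seed.

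Consider any refutation of any word $y$, and put $a_v=\operatorname{ev}(P_v)$. Among the leaves of the subtree rooted at $v$, let $\alpha_v$ be the fraction on which $x$ and $y$ agree. Let $\delta_v$ be the fraction that have an excused ancestor within this subtree. We claim that at height $h$,

$$\alpha_v-\frac2L\le w_v(a_v)-\frac2L|w_v|+\delta_v+\frac h{Ld}.\tag{4}$$

The proof is by induction on $h$.

- At a leaf, (4) is an equality.
- At an excused node, it follows from $\delta_v=1$ and $|w_v|\le1$.
- At any other node, $\alpha_v$ and $\delta_v$ are the averages of their values at the children. The matrix $S=\operatorname{ev}(S_v)$ satisfies $\Phi_{\operatorname{ev}(Z_h)}(S)=a_v$, and $S\nu_j$ is the evaluated label of the $j$-th child. Average (4) over the children and apply (3).

At the root, $a_v$ passes because $Q_{f,g}=0$. Condition 4 gives $w_v(a_v)=0$, and condition 3 gives $\delta_v\le1/L$. So (4) yields $\alpha_v\le4/L$.

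*The unsatisfiable case.* Fix a word $y$. Start from the entries $(y_v,1)$ and apply Merge at all internal nodes over the polynomial ring, with $\zeta=Z_h$ at height $h$. Call this the *exact run*, and denote its summaries by $w_v^*$. By Proposition 3, its messages at height $h$ belong to $W_h^m$. Choose a seed uniformly at random, and put $w_v=\operatorname{ev}(w_v^*)$ at every node. Condition 1 holds.

The branching of Merge depends on messages only through two kinds of comparison: compatibility of two shares, and equality of the matrices of two bundles. At one node there are at most $q\ell$ input entries and at most $q\ell$ bundles. Hence there are at most $2q^2\ell^2$ distinct comparisons.

Each comparison with a negative answer in the exact run has a witness, namely a nonzero polynomial in $W_d$ that is the difference of two compared quantities. Fix one witness for each such comparison, independently of the seed. Excuse a node if one of its witnesses vanishes at $\xi$.

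At a non-excused node, all comparisons have the same answers before and after applying ev. Merge on the evaluated inputs therefore forms the same bundles and counts. By uniqueness in Proposition 3, its matrices are the evaluations of the exact ones. Its output is thus $\operatorname{ev}(w_v^*)$, and condition 2 holds.

A nonzero polynomial of total degree $\Delta$ vanishes at a uniformly random point with probability at most $\Delta/p$ [17]. By (2), a given node is excused with probability at most

$$\frac{2q^2\ell^2\,dt}{p}\le\frac1{4Ld}.$$

Each leaf has $d$ proper ancestors. The expected fraction of leaves with an excused ancestor is thus at most $1/(4L)$. By Markov's inequality, condition 3 fails with probability at most $1/4$.

Finally, the exact summary of the root has at most $\ell$ messages $P$. For each of them, $Q_{P_1,P_2}\ne0$ by Proposition 5. So condition 4 fails with probability at most $\ell\,dtL/p\le1/4$. Some seed therefore gives a refutation. □

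## 5. Lower Bounds

We now turn Theorem 1 into a gap in the maximal regret.

**Theorem 2.** *Given $\varphi$, one can construct in polynomial time a number $T>0$ and a min–max regret MWIS instance with maximum degree at most 3, integer weights at most $n$, and a tree decomposition of width $O(\log N)$, such that:*

- *if $\varphi$ is satisfiable, then $opt\le(1/2+2/L)\,T$;*
- *if $\varphi$ is unsatisfiable, then $opt=T$.*

**Proof.** By Proposition 2, it suffices to construct a system of width $O(\log N)$ with the stated radius. Encode symbols injectively by strings of $\Lambda=m\lceil\log p\rceil=O(\log N)$ bits. The variables of the system encode the following objects:

- a switch bit $\sigma$ and a seed;
- for each leaf $v$, a symbol $y_v$ and a marked bit $h_{v,\pi}$ for every $\pi\in\{0,1\}^\Lambda$;
- for each node $v$, a summary $w_v$ and an integer $n_v\in[0,M]$;
- for each internal node, an excuse bit and states numbered $0,\dots,q$, each consisting of a memory content of Merge and an integer in $[0,M]$.

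Each object occupies $O(\log N)$ bits, by Proposition 4. There are $T=M2^\Lambda=N^{O(1)}$ marked bits. We always require that $y_v$ encodes a symbol and that

$$h_{v,\pi}=\sigma+\langle\pi,y_v\rangle\pmod 2.$$

If $\sigma=0$, nothing else is required. If $\sigma=1$, we add the following constraints. An ill-formed encoding or an undefined step counts as a violation.

- At a leaf, condition 1 of Definition 3 holds and $n_v=0$.
- At an excused node of height $h$, we have $n_v=q^h$.
- At any other internal node, state 0 has empty memory and integer 0. State $j$ results from state $j-1$ by processing the summary of the $j$-th child and adding that child's integer. State $q$ yields the output $w_v$ and the integer $n_v$.
- At the root, $n_v\le M/L$ and condition 4 holds.

The integer at the root counts the leaves with an excused ancestor. Thus $\sigma=1$ is possible exactly for words with a refutation.

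Put $\sigma$ and the seed in every bag. For an internal node $v$, use a path of $q$ bags. Its $j$-th bag holds $w_v$, $n_v$, the excuse bit, states $j-1$ and $j$, and the summary and integer of the $j$-th child. Join it to the first bag of that child. The first bag of a leaf $v$ holds $y_v,w_v,n_v$. Attach to it, for each $\pi$, a bag holding $y_v$ and $h_{v,\pi}$. The system has width $O(\log N)$ and polynomially many constraints, whose truth tables can be computed in polynomial time.

Let $\operatorname{Had}(y)$ be the string of all bits $\langle\pi,y_v\rangle$, that is, the Hadamard encoding of the symbols of $y$. Then $\mathcal F$ consists of $\operatorname{Had}(y)$ for all words $y$, together with the complement of $\operatorname{Had}(y)$ for all words $y$ with a refutation.

The encodings of two distinct symbols differ in exactly half of their bits. So if $x$ and $y$ agree on a fraction $\alpha$ of the leaves, then $\operatorname{Had}(x)$ is at distance $(1-\alpha)T/2$ from $\operatorname{Had}(y)$ and at distance $(1+\alpha)T/2$ from its complement.

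If $\varphi$ is satisfiable, take $x$ from Theorem 1. Every member of $\mathcal F$ is within $(1/2+2/L)T$ of $\operatorname{Had}(x)$. If $\varphi$ is unsatisfiable, $\mathcal F$ is closed under complementation, so the radius is $T$. Finally, the weights from Proposition 2 are at most $T+2\le2T\le n$. □

ETH implies that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$ [18]. Our main result follows.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Fix $0<\varepsilon\le1$, and consider the min–max regret MWIS problem under interval uncertainty, on graphs of maximum degree at most 3, with integer weights at most $n$ and a given tree decomposition of width $k$.*

1. *Unless P = NP, no polynomial-time algorithm has ratio $2-\varepsilon$, even when $k\le\log n$.*
2. *Under ETH, no algorithm with ratio $2-\varepsilon$ runs in time $2^{2^{\gamma k}}n^{O(1)}$, or even in time $n^{O(2^{\gamma k})}$.*

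*Both claims remain true with $\varepsilon$ replaced by $k^{-1/7}$.*

**Proof.** In Theorem 2 we have $n=N^{O(1)}$ and $k\le K\log N$, for an absolute constant $K$. Add isolated vertices of weight 0 until $n\ge2^k$. The size remains polynomial, and $opt$ is unchanged.

For large $N$ we have $\varepsilon\ge8/L$, whether $\varepsilon$ is fixed or equals $k^{-1/7}$. Hence $(2-\varepsilon)(1/2+2/L)<1$. A set $X$ returned by an algorithm with ratio $2-\varepsilon$ therefore satisfies $R(X)<T$ if and only if $\varphi$ is satisfiable. The value $R(X)$ can be computed in time $2^{O(k)}n=N^{O(1)}$. This proves the first claim.

For the second, take $\gamma=1/(2K)$. Then $2^{\gamma k}\le\sqrt N$, and either running time would decide satisfiability in time $2^{O(\sqrt N\log N)}$. □

## 6. Matching Algorithm

It remains to show that Theorem 3 cannot be strengthened beyond a double exponential. This section uses only the notation of Section 2.

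**Theorem 4.** *For $0<\varepsilon\le1$ and a given tree decomposition of width $k$, ratio $1+\varepsilon$ can be achieved with $n\,(\varepsilon^{-1}\log n)^{2^{O(k)}}$ arithmetic operations. This is at most $(2/\varepsilon)^{2^{O(k)}}n^2$.*

**Proof.** Assume $n\ge4$. Compute $\bar X$ from Proposition 1 and put $\bar R=R(\bar X)$. If $\bar R=0$, return $\bar X$. Otherwise, let $\omega_v=u_v-l_v$. Checking one vertex at a time shows that, for arbitrary vertex sets $X,X_0,Y$,

$$r(X,Y)=r(X_0,Y)+r(X,X_0)-\omega\big((X\triangle X_0)\cap(Y\triangle X_0)\big).\tag{5}$$

Let $X^*$ be optimal. We have $r(X^*,\bar X)+r(\bar X,X^*)=\omega(X^*\triangle\bar X)$. The choice of $\bar X$ gives $r(X^*,\bar X)\ge r(\bar X,X^*)$. Consequently,

$$\omega(X^*\triangle\bar X)\le2\,opt.\tag{6}$$

*The tables.* By [19], we can obtain in time $O(kn)$ a rooted binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$. Add an empty root bag. Let the result have $n_0=O(kn)$ nodes and $h_0$ levels, and put $\eta=\varepsilon/(16h_0)$.

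For a node $\tau$ with bag $B_\tau$, let $U_\tau$ be the set of vertices that occur below $\tau$ but not in $B_\tau$. Let $\theta_\tau$ be $\bar R/n_0$ times the number of nodes in the subtree of $\tau$. For independent sets $X\subseteq U_\tau\cup B_\tau$ and $I\subseteq B_\tau$, define

$$f_X(I)=\max\{r(X\cap U_\tau,Y):\ Y\subseteq U_\tau,\ Y\cup I\text{ independent}\},$$

$$\lambda(X)=r(X\cap U_\tau,\bar X\cap U_\tau),\qquad\mu(X)=\theta_\tau+\omega\big((X\triangle\bar X)\cap U_\tau\big).$$

Define $f_{\bar X}$ by the same formula. By (5), the number $g_X(I)=f_{\bar X}(I)+\lambda(X)-f_X(I)$ lies in $[0,\mu(X)]$.

Round $\mu(X)$ up to the nearest number $\hat\mu(X)$ of the form $(1+\eta)^i\theta_\tau$ with integer $i\ge0$. The *type* of $X$ consists of $X\cap B_\tau$, the number $\hat\mu(X)$, and the integers $\lfloor g_X(I)/(\eta\hat\mu(X))\rfloor$ for all $I$.

Process the nodes from the leaves upwards. A *candidate* at $\tau$ is an independent set $X\subseteq U_\tau\cup B_\tau$ whose restriction to each child was retained there. Drop the candidates with $\mu(X)>8\bar R$. Among the others, retain one of each type, with the smallest $\lambda$. At the root, $f_X(\emptyset)=R(X)$, and we return the retained set minimizing this value.

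*Running time.* The number of retained sets at a node is at most

$$2^{3k+3}\cdot O(\eta^{-1}\log n)\cdot(1+1/\eta)^{2^{3k+3}}=(\varepsilon^{-1}\log n)^{2^{O(k)}}.$$

A candidate is stored as a subset of the bag and pointers to at most two retained sets. Its values $f,\lambda,\mu$ are obtained from those at the children in $2^{O(k)}$ operations, by enumerating subsets of the bags involved. This proves the first bound. The second follows from $(\log n)^J\le J^Jn$, with $J=2^{O(k)}$.

*Accuracy.* Suppose that $X'$ is retained in place of a candidate $X$ of the same type. Then

$$\mu(X')\le(1+\eta)\mu(X),\qquad f_{X'}(I)\le f_X(I)+2\eta\mu(X)\quad\text{for all }I.$$

Let $Z$ be an independent set of $G$ whose restriction to $U_\tau\cup B_\tau$ is $X$. Since $B_\tau$ separates $U_\tau$ from the rest of $G$, replacing $X$ by $X'$ keeps $Z$ independent. It raises $R(Z)$ by at most $2\eta\mu(X)$, because $R(Z)$ is the maximum of $r(Z\setminus U_\tau,Y)+f_X(Y\cap B_\tau)$ over independent sets $Y$ disjoint from $U_\tau$.

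Start with $Z=X^*$ and make these replacements level by level, from the deepest level to the root. Replacements on one level do not interfere with each other. Their values $\mu(X)$ sum to at most $\mu(Z)=\bar R+\omega(Z\triangle\bar X)$. So one level multiplies $\mu(Z)$ by at most $1+\eta$ and adds at most $2\eta\mu(Z)$ to the regret.

Initially $\mu(Z)\le4\,opt$, by (6) and Proposition 1. Since $(1+\eta)^{h_0}\le2$, we always have $\mu(Z)\le8\,opt\le8\bar R$. Hence none of the candidates we need is dropped. The final set is retained at the root, and its maximal regret is at most $opt+16\eta h_0\,opt=(1+\varepsilon)\,opt$. □

## 7. Conclusions

We have examined how far the ratio 2 of the average scenario can be improved as graphs move away from trees. For fixed width, including the trees of [2], every fixed ratio above 1 is achievable with a nearly linear number of operations. For width $\log n$, the average scenario still gives ratio 2 in polynomial time, and no smaller constant is possible unless P = NP. Under ETH, the dependence on the width needed for any fixed ratio strictly between 1 and 2 is $2^{2^{\Theta(k)}}$.

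Several questions remain open. The constants in the top exponents of Theorems 3 and 4 do not match. Our verifier relies on the branching of the decomposition, so it does not give the same bound for pathwidth. We also do not know whether the logarithmic factors in Theorem 4 can be removed for trees.
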